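# A Sharp Threshold for Solving Markov Decision Processes with a Deadline and Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical methods for Markov decision processes (MDPs) with a deadline divide time at the breakpoints where the best action changes. We ask whether random noise in the rewards keeps the number of breakpoints small. The answer depends on the largest probability θ with which a policy can return to a state that offers a choice. For fixed θ < 1/2, phase-type durations and independent rewards of bounded density, we compute ε-optimal policies in expected time polynomial in the size of the MDP, the density bound, the deadline (measured in units of the fastest phase) and log(1/ε). For every θ > 1/2, we construct MDPs with O(k³) states, unit-rate exponential durations and deadline O(k²) that have at least 2^k breakpoints for *every* reward vector in a box of constant width. Computing values to high precision is #P-hard in the same robust sense. Throughout, only the rewards are perturbed.

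## 1 Introduction

A rover that works against a deadline should choose its next task according to the time that is left [Bresina *et al.*, 2002]. Methods for this problem represent value functions piecewise [Boyan and Littman, 2000; Li and Littman, 2005]. CPH [Marecki *et al.*, 2007] uses phase-type durations to obtain each piece in closed form, so its cost is governed by the number of breakpoints between the pieces. Its authors note that this number can grow exponentially, keep it small in practice by merging short intervals, and leave the complexity analysis open.

The same question arises for continuous-time MDPs. Optimal policies switch finitely often [Miller, 1968], and adaptive methods are fast when switches are rare [Buchholz and Schulz, 2011; Butkova and Fox, 2019]. Fearnley *et al.* [2011] obtain running times proportional to $\epsilon^{-1/4}$ for error $\epsilon$. Their higher-order schemes come with an exponential bound on the number of pieces, which they do not expect to be approached in practice. Exact comparison with a threshold is decidable under Schanuel's conjecture [Majumdar *et al.*, 2020]. None of these results says when a typical instance has few breakpoints or can be solved in time polynomial in $\log(1/\epsilon)$.

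We study the question by smoothed analysis [Spielman and Teng, 2004], in the bounded-density model of Beier and Vöcking [2006]. An adversary chooses the transitions and durations, and the rewards are random. We find a threshold at return probability 1/2. Raising the reward of an action $a$ benefits an agent that executes $a$ now. It also benefits an agent that executes another action now and $a$ on later visits. The two benefits can cancel only if $\theta+\theta^2+\dots\ge1$. Below the threshold, near-ties are therefore rare. Above it, we make the benefits cancel for all rewards at once, by using the time-to-deadline as a memory of the first choice.

Our upper bounds adapt the winner-gap argument of Beier and Vöcking [2006]. Loff and Skomra [2024] give smoothed upper bounds for deterministic games with an infinite horizon. The closest lower bounds are those of Christ and Yannakakis [2023], who show that policy iteration can be slow even when rewards and probabilities are both perturbed. Their bounds concern particular algorithms, whereas ours concern the solution itself. We also borrow two ideas: encoding a signed system in the difference between two actions [Majumdar *et al.*, 2020], and doubling oscillations by folding [Telgarsky, 2016].

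## 2 The Planning Problem

We use the model of Marecki *et al.* [2007]. Each state $s$ of a finite set $S$ has its own finite set $A(s)$ of actions. An action $e$ takes a random time with density $f_e$ and distribution function $F_e$. If it ends before the deadline, the agent earns $r_e\in[0,1]$ and moves to $s'$ with probability $P(s'|e)$. The time-to-deadline $t$ lies in $[0,\Delta]$.

Durations are phase-type. That is, $f_e(t)=\iota_e\exp(T_et)\tau_e$ for an initial distribution $\iota_e$, a subgenerator $T_e$ and $\tau_e=-T_e\mathbf 1$. All phases have rate at most $\lambda$.

A policy maps pairs $(s,t)$ to actions. It is *ε-optimal* if it loses at most $\epsilon$ in expected total reward from every $(s,t)$.

A *decision state* is a state with at least two actions. Let $\rho_s(s')$ be the largest probability of reaching $s$ from $s'$ when there is no deadline, with $\rho_s(s)=1$. The MDP has *return probability at most* $\theta$ if

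$$\sum_{s'}P(s'|e)\rho_s(s')\le\theta\quad\text{for all decision states } s \text{ and all } e\in A(s).$$

Cycles among phases, or through states with one action only, are not restricted. The Mars rover domain of Marecki *et al.* has $\theta=0$.

Rewards are *φ-perturbed* if they are independent and have densities at most $\phi$ on $[0,1]$. The task is to solve the MDP with the rewards that were drawn. We write $J=\sum_s\binom{|A(s)|}{2}$.

## 3 General Approach

Value iteration starts from $V^0=0$ and calculates

$$Q^{n+1}_e(t)=\int_0^tf_e(t')\Big(r_e+\sum_{s'}P(s'|e)V^n_{s'}(t-t')\Big)dt',\qquad V^{n+1}_s=\max_{e\in A(s)}Q^{n+1}_e .$$

States without actions have value 0. The limits $Q^*$ and $V^*$ are the optimal values. A *tie* of $Q^n$ is a time in $(0,\Delta]$ at which two actions of one state have equal values. CPH creates new breakpoints only at ties.

We prove three results, in three steps.

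**Theorem 1.** *Let all durations be exponential with rate $\lambda$, let the return probability be at most $\theta<1/2$, and let the rewards be φ-perturbed. For every $n\in\{1,2,\dots,*\}$, the expected number of ties of $Q^n$ is at most*

$$\frac{4J\phi\lambda\Delta}{1-2\theta}.$$

Under these assumptions, the expected number of breakpoints of CPH grows at most linearly with the number of iterations, without any merging.

**Theorem 2.** *Let the durations be phase-type, let the return probability be at most $\theta<1/2$, and let the rewards be φ-perturbed. Assume that all other data are rational and that the rewards can be read bit by bit. For $\epsilon\le1$, one can compute an ε-optimal policy, and $Q^*$ within $\epsilon$ on $[0,\Delta]$, in expected time polynomial in the input size, $\lambda\Delta$, $\phi$, $1/(1-2\theta)$ and $\log(1/\epsilon)$.*

**Theorem 3.** *For every $\theta\in(1/2,1)$ there are constants $\sigma\in(0,1/4)$ and $C$ for which the following holds. All MDPs below have rational transition probabilities, exponential durations of rate 1, return probability at most $\theta$ and nominal rewards in $[1/4,3/4]$. Call a reward vector admissible if each entry is within $\sigma$ of its nominal value.*

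*(a) For every $k\ge1$ there is an MDP with $O(k^3)$ states, $O(1)$ actions per state and $\Delta=O(k^2)$ such that, for all admissible rewards, every $2^{-Ck^2}$-optimal policy changes its action in one state at least $2^k$ times. So does every greedy policy for $Q^n$ with $n\ge Ck^2$.*

*(b) Computing $Q^*$ to polynomially many bits, with $\Delta$ polynomially bounded, is #P-hard. This holds even if an adversary replaces the nominal rewards by any admissible ones, which the reduction may then read.*

Uniformly random admissible rewards are φ-perturbed with the constant $\phi=1/(2\sigma)$. Thus, for $\theta>1/2$, no method that lists the intervals of its policy runs in expected time polynomial in the input size, $\lambda\Delta$, $\phi$ and $\log(1/\epsilon)$. No method computes the values in that time either, unless #P can be solved in randomized expected polynomial time.

From now on we rescale time so that $\lambda=1$.

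## 4 Step 1: Counting Breakpoints Below the Threshold

Write $Q^n_e=r_eF_e+c_e$. The hazard rate of every duration is at most 1, so $f_e+F_e\le1$. Suppose that the functions $V^{n-1}_s$ vanish at 0, are nondecreasing and are 1-Lipschitz. Then

$$0\le c_e\le tF_e,\qquad 0\le c_e'\le F_e,\qquad 0\le (Q^n_e)'\le f_e+F_e\le1. \tag{1}$$

Hence the functions $V^n_s$ have the same three properties. By induction and passage to the limit, (1) holds for all $n$, including $n=*$.

**Lemma 1.** *Let the return probability be at most $\theta<1/2$ and let the rewards be φ-perturbed. For distinct $a,b\in A(s)$ and $t,y>0$,*

$$\Pr\big[|Q^n_a(t)-Q^n_b(t)|\le y\big]\le\frac{2\phi y}{(1-2\theta)\max(F_a(t),F_b(t))}.$$

*Proof.* Assume $F_a(t)\ge F_b(t)$, and fix all rewards except $r_a$. Raise $r_a$ by $h>0$. No value decreases, so $Q^n_a(t)$ rises by at least $hF_a(t)$.

From $s'$, every policy visits $s$ at most $\rho_s(s')/(1-\theta)$ times in expectation. The value of $s'$ therefore rises by at most $h\rho_s(s')/(1-\theta)$, and $Q^n_b(t)$ rises by at most $hF_b(t)\theta/(1-\theta)$.

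The difference thus rises by at least $h(1-2\theta)F_a(t)$. The event confines $r_a$ to an interval of length at most $2y/((1-2\theta)F_a(t))$. □

*Proof of Theorem 1.* All actions have $F(t)=1-e^{-t}$, and $tf/F\le1$. By (1), $(c_e/F)'\in[-1,1]$. Hence $(Q^n_a-Q^n_b)/F$ is 2-Lipschitz.

Divide $(0,\Delta]$ into $L$ equal cells. If a cell contains a tie of $a$ and $b$, then $|Q^n_a-Q^n_b|\le2F\Delta/L$ at its right end. By Lemma 1, the expected number of such cells is at most $4\phi\Delta/(1-2\theta)$. Let $L\to\infty$, apply Fatou's lemma, and sum over the $J$ pairs. □

## 5 Step 2: Computing Policies Below the Threshold

We now prove Theorem 2. Round $\Delta$ up to an integer. Let $z_e(t)$ be the vector of optimal values of the phases of $e$, so that $Q^*_e=\iota_ez_e$. Then $z(0)=0$ and $z'=\Phi(z)$, where

$$\Phi(z)_e=T_ez_e+\tau_e\Big(r_e+\sum_{s'}P(s'|e)\max_{e'\in A(s')}\iota_{e'}z_{e'}\Big).$$

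For a choice $\pi$ of one action per state, let $\Phi_\pi$ be the affine map that uses $\pi$ in place of the maxima.

The map $z\mapsto z+\Phi(z)$ is nonexpansive in the maximum norm. So $\Phi$ is 2-Lipschitz, and Gronwall's inequality gives

$$\|\tilde z'-\Phi(\tilde z)\|\le y\ \text{ on }[0,t]\quad\Longrightarrow\quad\|\tilde z(t)-z(t)\|\le\|\tilde z(0)\|+yt. \tag{2}$$

The same holds for $\Phi_\pi$ and its solution, even if $\pi$ varies with time. Applying (2) to $\tilde z=0$ and then to time shifts of $z$ shows that $\|z'\|\le1$.

**The algorithm.** Let $\delta=\epsilon/(6\Delta)$, and use a dyadic time grid with spacing in $(\delta/12,\delta/6]$. Start with $t=0$ and $\tilde z(0)=0$, and repeat the following step until $t=\Delta$.

1. Let $\pi$ be greedy for the values $\tilde Q_e=\iota_e\tilde z_e(t)$.
2. Extend $\tilde z$ continuously to $[t,t+1]$ by a polynomial with $\|\tilde z'-\Phi_\pi(\tilde z)\|\le\delta$ and $\|\tilde z'\|\le3$.
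3. Find the first time at which some $\tilde Q_b-\tilde Q_{\pi(s)}$ with $b\in A(s)$ reaches $\delta$. End the step at the first grid point at or after that time, but no later than $\min(t+1,\Delta)$. Output $\pi$ for this interval.

**Accuracy.** Differences of the $\tilde Q_e$ are 6-Lipschitz, so $\pi$ stays within $2\delta$ of greedy during a step. Thus $\|\tilde z'-\Phi(\tilde z)\|\le3\delta$, and (2) yields

$$\|\tilde z-z\|\le3\delta\Delta=\epsilon/2,\qquad\|\tilde z'-z'\|\le3\epsilon/2. \tag{3}$$

By (2) for $\Phi_\pi$, the phase values of the output policy are within $\delta\Delta$ of $\tilde z$. The policy therefore loses at most $4\delta\Delta+2\delta\le\epsilon$.

**Cost of a step.** At the start of a step, $\|\Phi_\pi(\tilde z)\|=\|\Phi(\tilde z)\|\le2$. The exact solution of $y'=\Phi_\pi(y)$ from this point has $\|y^{(i)}\|\le2^i$ for $i\ge1$. In line 2 we can therefore take its Taylor polynomial of degree $O(\log(1/\delta))$, with the nonconstant coefficients rounded to $O(\log(1/\delta))$ bits. The values at grid points then share one denominator of polynomial bit length. Line 3 takes polynomial time with Sturm sequences and bisection.

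**Number of steps.** At most $\Delta$ steps end without a difference reaching $\delta$. In each other step, some $\tilde g=\tilde Q_b-\tilde Q_a$ traverses $[0,\delta]$. The number of steps charged to the pair $\{a,b\}$ is thus at most

$$\frac1\delta\int_0^\Delta|\tilde g'|\,\mathbf 1[|\tilde g|\le\delta]\,dt .$$

Let $u=F_a+F_b$. By (1) and (3), $|\tilde g'|\le u'+u+3\epsilon$. By (3), $|\tilde g|\le\delta$ implies $|Q^*_b-Q^*_a|\le2\epsilon$. By Lemma 1, this has probability at most

$$\min\Big(1,\frac{8\phi\epsilon}{(1-2\theta)u}\Big)\le\frac{16\phi}{1-2\theta}\cdot\frac{\epsilon}{u+\epsilon}.$$

Integrating, the expected number of steps is at most

$$\Delta+\frac{96J\phi\Delta}{1-2\theta}\big(3\Delta+\ln(1+2/\epsilon)\big).$$

This proves Theorem 2. □

## 6 Step 3: Cancelling the Noise Above the Threshold

Fix $\theta\in(1/2,1)$. All constants in this section depend only on $\theta$. We proceed in five stages and then prove Theorem 3.

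**Stage 1: Two plans that use every action equally often.** Our gadget has two states $s,s'$ and an integer counter $p\ge0$, called the *offset*. Elapsed time will represent the offset later.

Let $M$ be a positive integer and $\nu\in(0,1)$. Let $\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M,\gamma_0,\dots,\gamma_M$ be distinct powers of $M+1$. The actions are as follows.

- In $s$, action $a$ moves to $s'$ and adds $\alpha_i$ to the offset, with probability $\nu/M$ for each $i$. Action $b$ does the same with $\beta_i$.
- In $s'$, action $d_i$ ($0\le i\le M$) moves to $s$ and adds $\gamma_i$, with probability $\nu$.
- With the remaining probability, these actions leave the gadget. Each state also has an action *quit* that always leaves it.

*Plan a* starts in $s$ at offset 0 and executes $a$. If this draws $\alpha_i$, the plan executes $d_i$. It then alternates between $b$ and $d_0$. It quits in $s$ once $b$ has drawn $\beta_i$ or has been executed $M$ times. *Plan b* is obtained by exchanging $a,\alpha$ with $b,\beta$.

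After the first action, both plans follow one rule that depends only on the state and the offset. Indeed, no summand occurs more than $M$ times, so the offset determines the multiset of its summands.

- In $s'$, the rule picks $d_i$ if the multiset is $\{\alpha_i\}$ or $\{\beta_i\}$, and $d_0$ otherwise.
- In $s$, the multiset contains exactly one $\gamma_i$ with $i\ge1$. The rule quits if it contains both $\alpha_i$ and $\beta_i$, or $M$ copies of $\gamma_0$. Otherwise it picks $b$ if $\alpha_i$ is present and $a$ if $\beta_i$ is present.

We call these actions *prescribed*. Both $a$ and $b$ are prescribed at $(s,0)$, and quit is prescribed wherever neither plan goes. Let the integer $m$ exceed all summands and all offsets that the plans reach.

The expected number of executions of $b$ in plan $a$ is

$$\sum_{i=1}^M\nu^{2i}(1-1/M)^{i-1}.$$

For $\nu^2=\theta$, this tends to $\theta/(1-\theta)>1$ as $M\to\infty$. We can therefore fix $M$ and $\nu$ with $\nu^2<\theta$ so that the sum equals 1. Each plan then executes $a$ once and $b$ once in expectation. By symmetry, the plans also agree on the expected number of executions of every other action.

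Let $\mu_e(x)=\sum_p\mu_{e,p}x^p$, where $\mu_{e,p}$ is the probability that plan $b$ executes $e$ at offset $p$, minus the same probability for plan $a$. Then

$$\mu_e(1)=0\ \text{ for all }e,\qquad\mu_b(0)=1,\qquad\mu_a(0)=-1. \tag{4}$$

Moreover, $1-\mu_b$ and $1+\mu_a$ have nonnegative coefficients. Hence $\mu_b(\xi)\le-1$ and $\mu_a(\xi)\ge1$ for $\xi\ge2$.

**Stage 2: Bonuses that enforce the plans.** Let $K=2/(1-\nu)$ and $W(p)=K^{1+\max(m-p,0)}$. Let $P_e(\ell)$ be the probability that $e$ stays in the gadget and adds $\ell$. Define

$$h_e(p)=W(p)-\sum_\ell P_e(\ell)W(p+\ell)-\mathbf 1[e\text{ is not prescribed at }p]. \tag{5}$$

Then $W(p)\ge h_e(p)\ge2W(p)/K-1\ge W(p)/K$. So $h_e$ is positive, nonincreasing, and constant for $p\ge m$. By telescoping, both plans have expected total bonus $W(0)$, which gives

$$\sum_{e,p}\mu_{e,p}h_e(p)=0. \tag{6}$$

**Stage 3: The MDP.** Let $N$ be a large integer. Offset $p$ corresponds to times-to-deadline near $t_p=10N(3m+1-p)$, and $\Delta=t_0+N$. Every action has an exponential duration of rate 1. Nominal rewards are 0 unless stated otherwise. The MDP has the following parts.

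- A *sink*, with one action that loops.
- A *source*, with one action of reward 1. It loops with probability $1-1/N$ and otherwise moves to the sink.
- A *clock*, with two actions. The first moves to the sink. The second begins a chain of $t_m-4N$ actions that ends in the sink. The first $N$ of these have reward $-1$, and the last $2N$ have reward 1. The chain is prescribed at offsets $p\le m$, and the other action at offsets $p>m$.
- Copies of the gadget, called *levels* $1,\dots,L$.
- For each decision state, a *delay line* of $O(N)$ single-action states that leads to it.

A *branch* $wE^ix^\ell$ of an action $e$ to a state $v$ is an outcome of probability $w$ that reaches $v$ after exactly $i+10N\ell\ge1$ actions, counting $e$ itself. It does so by entering the delay line of $v$ at the right position. It adds $\ell$ to the offset, which is used only in the analysis.

With $\kappa=(1-\nu)/(2W(0))$, a gadget action $e$ has these outcomes:

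- branches $P_e(\ell)x^\ell$ to the other state of its level;
- branches $\kappa(h_e(i)-h_e(i+1))x^{m-i}$ to the clock, for $0\le i<m$;
- a jump to the last $N$ actions of the clock's chain, with probability $\kappa h_e(m)$;
- if $e\in\{a,b\}$, *signal branches* to lower levels, the clock or the source, chosen in Stage 4;
- a move to the sink, with the remaining probability.

The signal branches of an action have total probability at most a constant $\eta\le(1-\nu)/2$. Each has $\ell\le m$ and $i\le N/(4L)$. Those to the source have the form $wE$ and need no delay line. No path leads from a lower level to a higher one, so the return probability is at most $\nu^2<\theta$.

Every state has an action, and all rates are 1. Adding a constant $c$ to all rewards therefore adds $ct$ to all optimal values. We use this twice. First, the map $r\mapsto1/2+r/4$ brings the nominal rewards into $[1/4,3/4]$, and only divides $\sigma$ and all differences of values by 4. We work with the unscaled rewards. Second, we subtract the actual reward of the sink from all rewards. So the sink has reward 0, and all rewards are within $2\sigma$ of nominal.

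The value of the source is then $r_{\rm src}N-U(t)$, where $U(t)=r_{\rm src}Ne^{-t/N}$. Let $R$ be the total reward of the clock's chain minus the reward of the clock's other action. Then $R=N(1+O(\sigma))$.

**Stage 4: Wiring the levels.** In the *ideal problem*, execution does not stop at the deadline, and the agent must use prescribed actions. It collects all rewards until it enters the sink or the source. Entering the source at a possibly negative time-to-deadline $t$ pays $r_{\rm src}N-U(t)$. Let $\bar Q_e(p)$ and $\bar V_v(p)$ be the ideal values at offset $p$, as functions of $t\in\mathbb R$. The appendix proves the following.

**Lemma 2.** *There are constants $\sigma,\eta,c>0$ such that the following holds for all large $N$, all admissible rewards and $|t-t_0|\le N/2$. In the state $s$ of every level, quit is suboptimal by at least $\kappa N/2$, and $|Q^*_e(t)-\bar Q_e(0)(t)|\le e^{-cN}$ for $e\in\{a,b\}$.*

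We now read $E$ and $x$ as commuting operators on sequences $Y$ of functions:

$$(Ef)(t)=\int_0^\infty e^{-t'}f(t-t')\,dt',\qquad(xY)(p)=E^{10N}Y(p+1).$$

All our functions are $O(1+e^{-t/N})$ in $t$, so the integrals converge. If $w_{e,v}(E,x)$ is the sum of the branches from $e$ to $v$, then

$$\bar Q_e=\bar r_e+\sum_vw_{e,v}(E,x)\bar V_v. \tag{7}$$

Here $\bar r_e$ is the expected reward of $e$ together with the delay line or chain segment that it enters. It depends on the noise, but not on $p$ or $t$.

Let $g_j=\bar Q_b(0)-\bar Q_a(0)$ be the *gap* of level $j$, and write $g^+=\max(g,0)$. The *norm* of a family of polynomials is the sum of the absolute values of all their coefficients.

**Lemma 3.** *There is a constant $\eta'>0$ with the following property for $N\ge8L^2$. For each level $j$, let polynomials $D_{j,f}(E)$ be given for $f\in\{R,U,g_1^+,\dots,g_{j-1}^+\}$. Assume that they have degree at most 2, no constant terms, and norm at most $\eta'$ for each $j$. Then the signal branches can be chosen, independently of the rewards, so that*

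$$g_j=\sum_fD_{j,f}(E)f\quad\text{for all } j.$$

*Proof.* We choose the branches level by level. In level $j$, let $C_e$ be the part of (7) that comes from the bonus branches to the clock, and let $\Sigma_e$ be the part that comes from the signal branches. Unrolling (7) along the two plans gives

$$g_j=\sum_e\big[\mu_e(x)(\bar r_e+C_e+\Sigma_e)\big](0).$$

From offset $p$, the $i$th bonus branch reaches the clock at an offset of at most $m$ exactly if $i\ge p$. So $C_e(p)$ equals $\kappa Rh_e(p)$ plus a constant. By (4) and (6), all terms $\bar r_e$ and $C_e$ cancel, and

$$g_j=\big[\mu_a(x)\Sigma_a+\mu_b(x)\Sigma_b\big](0). \tag{8}$$

Next we express the desired gap through values of states. We have

$$R=[(1-x)x^m\bar V_{\rm clock}](0).$$

The operator $x$ multiplies $U$ by $\xi=(1-1/N)^{-10N}\in[e^{10},e^{20}]$, so

$$U=[(1-x)\bar V_{\rm src}](0)/(\xi-1).$$

For a level $i<j$ with state $s$ and action $a$, put

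$$Y=\bar V_s-\sum_vw_{a,v}(E,x)\bar V_v=\bar V_s-\bar Q_a+\bar r_a .$$

Choose an offset $0<p^*<m$ at which $a$ is prescribed. Then $Y(0)=g_i^++\bar r_a$ and $Y(p^*)=\bar r_a$, so

$$g_i^+=[(1-x^{p^*})Y](0).$$

The desired gap therefore has the form $\sum_v[(1-x)D_v(E,x)\bar V_v](0)$. The polynomials $D_v$ are independent of the rewards and divisible by $E$. They have norm $O(\eta')$, degree at most $2m$ in $x$ and, by induction, degree at most $2j$ in $E$.

For $v\ne{\rm src}$, we choose signal branches $w_a,w_b$ to $v$, of degree at most $m$ in $x$, with

$$\frac{\mu_a}{1-x}\,w_a+\frac{\mu_b}{1-x}\,w_b\equiv D_v\pmod{x^{m+1}}.$$

By (4), the two quotients are polynomials with constant terms $-1$ and $1$. For each power of $E$, we can therefore match the coefficients of $x^0,\dots,x^m$ in turn, using $w_b$ for a positive discrepancy and $w_a$ for a negative one. This gives nonnegative coefficients, whose sum is at most a constant times the norm of $D_v$. The remainder in (8) is a multiple of $(1-x)x^{m+1}$ applied to $\bar V_v$. It vanishes because $\bar V_v(p)$ is the same constant for all $p>m$.

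For $v={\rm src}$, the required term is $U$ times a number of size $O(\eta')$. A branch $wE$ from $e$ to the source adds $-w\mu_e(\xi)U/(1-1/N)$ to (8). Since $\mu_a(\xi)\ge1$ and $\mu_b(\xi)\le-1$, one such branch supplies either sign.

The total probability used is $O(\eta')$, which is at most $\eta$ if $\eta'$ is small. □

**Stage 5: Simulating a noiseless network.** A *network* with $G$ gates consists of functions on $[0,1]$ of the form

$$y_j(u)=c_j+\int_0^u\Big(c_j'+\sum_{i<j}c_{ij}\,y_i(v)^+\Big)dv\qquad(1\le j\le G),$$

with rational coefficients. Let $B\ge G$ be an integer such that the absolute values of the coefficients of each gate sum to at most $2^B$.

**Lemma 4.** *In time polynomial in $B$ and the size of the network, one can construct an MDP as above, with $L=G+3$, $N=O(GB)$ and probabilities rounded to rationals, that has the following property. For all admissible rewards there are $t^*$ with $|t^*-t_0|\le N/4$ and $\Lambda\ge2^{-O(GB)}$ such that, in the top level,*

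$$\Big|\frac{e^u}{\Lambda}\,(Q^*_b-Q^*_a)(t^*+u)-y_G(u)\Big|\le2^{-B}\qquad(1/2\le u\le1).$$

*Both $t^*$ and $\Lambda$ can be computed from the rewards to polynomially many bits in polynomial time.*

*Proof.* Let $t^*=t_0+N\ln(r_{\rm src}N/R)$ and $u=t-t^*$. After decreasing $\sigma$ if necessary, $|t^*-t_0|\le N/4$ and $R\ge N/2$. The number $e^{t_0/N}$ is a constant, and

$$\zeta:=R-e^{t_0/N}U=R(1-e^{-u/N}).$$

The noise affects this function only through its scale and a shift in time.

Let $\delta=2^{-(G+1)B}/(8N)$. Both $R$ and $U$ are eigenfunctions of $E$. By Lemma 3, we can therefore make the first three gaps equal to a small constant times $\zeta$, $\zeta-\delta R$ and $\zeta-2\delta R$. Later levels can then use the pulse

$$\psi=\zeta^+-2(\zeta-\delta R)^++(\zeta-2\delta R)^+\ge0,$$

which vanishes outside $0\le u\le4N\delta$. The number $I=\int e^u\psi/R\,du$ is independent of the rewards. It is at least $N\delta^2$, because $\zeta/R$ has slope at most $1/N$ for $u\ge0$.

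If $f$ vanishes for $u<0$, then $E(e^{-u}f)=e^{-u}\int_0^uf$. In particular, $E\psi=RIe^{-u}\Pi(u)$, where $\Pi$ rises from 0 to 1 on $[0,4N\delta]$.

Put $\Lambda_j=I(\eta''2^{-B})^j$. For a small constant $\eta''>0$, Lemma 3 lets us set

$$g_{j+3}=\frac{\Lambda_j}{I}(c_jE+c_j'E^2)\psi+\sum_{i<j}\frac{\Lambda_j}{\Lambda_i}c_{ij}Eg_{i+3}^+ .$$

By induction, $g_{j+3}=R\Lambda_je^{-u}\tilde y_j$, where $\tilde y_j$ vanishes for $u<0$ and

$$\tilde y_j=c_j\Pi+\int_0^u\Big(c_j'\Pi+\sum_{i<j}c_{ij}\tilde y_i^+\Big).$$

A second induction bounds $\tilde y_j-y_j$ by $2^{jB}\cdot4N\delta$, both in $L^1[0,1]$ and pointwise on $[4N\delta,1]$. For $j=G$, this bound is $2^{-B}/2$.

Let $\Lambda=R\Lambda_G$. Then $\Lambda\ge2^{-O(GB)}$, with a constant that does not depend on $N$. If $N$ is a large constant multiple of $GB$, then $N\ge8L^2$, and the error of Lemma 2 contributes at most $2^{-B}/4$.

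Changing each transition distribution by at most $y$ in $\ell^1$ changes all values by $O(y\Delta^2)$. We can thus round the probabilities to $O(GB)$ bits within the remaining error, keeping zero entries zero and the return probability below $\theta$. The probabilities arise from the algebraic constant $\nu$ and the elementary numbers $e^{t_0/N}$ and $I$ by arithmetic and positive parts. Each level amplifies errors by at most $2^{O(B)}$, so polynomial working precision suffices. □

*Proof of Theorem 3.* We first give a network that doubles a frequency repeatedly. Let ${\rm tri}$ be the triangle wave of period 4 and amplitude 1, with ${\rm tri}(u)=u$ on $[-1,1]$. For $0<h\le1/6$, let $\chi(y)$ be 1 for $|y|\le1/2-h$, be $-1$ for $|y|\ge1/2+h$, and be linear in between. Define $Z$ by

$$Z(2u)=2\int_0^u\chi({\rm tri}(v))\,dv .$$

The integrand differs from the square wave ${\rm tri}'(2v)$ only within distance $h$ of the points of $\mathbb Z+1/2$. The difference is odd about each of these points. Hence $Z={\rm tri}$ wherever $|{\rm tri}|\le1-2h$. Elsewhere, $Z$ has the sign of ${\rm tri}$ and $1-2h\le|Z|\le1$.

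Since $1-2h\ge1/2+h$, it follows that $\chi(Z)=\chi({\rm tri})$. So the functions $Z_0(u)=u$ and $Z_j(u)=Z(2^ju)$, $j\ge1$, satisfy

$$Z_{j+1}(u)=2^{j+1}\int_0^u\chi(Z_j(v))\,dv\qquad(0\le u\le1).$$

The function $\chi(y)+1$ is a combination of the four functions $(y\pm\frac12\pm h)^+$ with coefficients $\pm1/h$. Each doubling therefore takes four gates.

(a) Take $h=1/6$ and the final gate $Z_{k+3}$, so that $G,B=O(k)$. The MDP of Lemma 4 has $O(LN)=O(k^3)$ states and $\Delta=O(k^2)$.

On $[1/2,1]$, the final gate takes alternating signs at $2^{k+1}$ points where its absolute value is at least $2/3$. By Lemmas 2 and 4, the actions $a$ and $b$ of the top level are alternately better than all other actions by $2^{-O(k^2)}$ at the corresponding times. For large $C$, a $2^{-Ck^2}$-optimal policy must choose them there.

For the rescaled rewards in $[0,1]$, let $X$ be Poisson with mean $\Delta$. Then

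$$0\le Q^*-Q^n\le\mathbb E(X-n)^+\le e^\Delta2^{-n}.$$

This gives the claim for $Q^n$.

(b) Dyer and Frieze [1988] proved that it is #P-hard to compute the volume of $\{X\in[0,1]^k:\sum_i\omega_iX_i\le\omega\}$ for positive integers $\omega_i,\omega$ written in binary. By inclusion–exclusion, this volume is a multiple of $1/(k!\prod_i\omega_i)$, so polynomially many bits determine it.

For $X$ uniform on the cube, the volume is the derivative of

$$\Psi(\omega)=\mathbb E\Big(\omega-\sum_i\omega_iX_i\Big)^+ ,$$

and this derivative is 1-Lipschitz. By taking a difference quotient, it suffices to compute $\Psi$ at two rational points to polynomially many bits.

For an integer $q\ge2$, build $Z_1,\dots,Z_{kq}$ and add the two gates

$$y_{G-1}=\omega-\sum_i\omega_i\frac{1+Z_{iq}}2,\qquad y_G(u)=\int_0^uy_{G-1}^+ .$$

We have $|Z_{iq}(u)-{\rm tri}(2^{iq}u)|\le2h$. Over each of its periods, ${\rm tri}(2^{iq}u)$ is uniformly distributed on $[-1,1]$, while each slower wave varies by at most $4\cdot2^{-q}$. Replace the waves by independent uniform variables one at a time, starting with the fastest. This gives

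$$|y_G(1)-\Psi(\omega)|=O\Big((h+k2^{-q})\sum_i\omega_i\Big).$$

Choose $q$, $\log(1/h)$ and $B$ polynomially large. By Lemma 4, two values of $Q^*$ at $t^*+1$ give $\Psi(\omega)$ to the required accuracy, for all admissible rewards. By (1), a rational approximation of $t^*$ suffices. □

## 7 Conclusions

Noise in the rewards makes high-precision planning with a deadline tractable when the return probability is bounded below 1/2. This covers every domain in which decision states are visited at most once. For every bound above 1/2, there are MDPs that cancel reward noise of constant size and then simulate a noiseless computation.

Two questions remain. We do not know what happens at $\theta=1/2$. Also, our construction needs finely tuned transition probabilities, and it is open whether perturbing them as well gives a polynomial bound for all MDPs.

## Appendix

*Proof of Lemma 2.* We first show that optimal policies use prescribed actions, and then compare the real and ideal problems.

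**Claim.** *For small constants $\sigma,\eta$ and large $N$, let $0\le p\le3m$ and $|t-t_p|\le N$. In every decision state, every action that is not prescribed at offset $p$ is suboptimal at time $t$ by at least $\kappa N/2$.*

Consider first the *bare* MDP, which has nominal rewards and sends all signal branches to the sink. The time taken by $O(N)$ actions equals their number up to a deviation of order $\sqrt N$, and all values are $O(N)$. The value of the clock's chain is therefore

- $N+o(N)$ for $t\ge t_m-3N$;
- $-N+o(N)$ for $2N\le t\le t_m-7N$;
- at most $o(N)$ for $t\le2N$.

The prescribed action of the clock thus has margin $N-o(N)$. The value of the clock is $N+o(N)$ for $t\ge t_m-3N$ and $o(N)$ for $t\le t_m-7N$.

It follows that the bonus branches and the jump of a gadget action $e$ are together worth $\kappa Nh_e(p)+o(N)$ if $p<m$ and $|t-t_p|\le2N$. For $t\le t_m+2N$ they are worth at most $\kappa Nh_e(m)+o(N)$, with equality if also $t\ge2N$.

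By (5), $h_e(m)$ is $K$ for quit and 1 for every other action. Let $V_{\max}$ be the largest value of a gadget state for $t\le t_m+2N$. Then

$$V_{\max}\le\max(\kappa NK,\ \kappa N+\nu V_{\max})+o(N),$$

so $V_{\max}\le\kappa NK+o(N)$. For $2N\le t\le t_m+2N$, quit is therefore worth $\kappa NK+o(N)$. Every other action is worth at most

$$\kappa N(1+\nu K)+o(N)=\kappa N(K-1)+o(N).$$

This handles the offsets $m\le p\le3m$.

Now use downward induction on $p<m$, over the windows $|t-t_p|\le(1+p/m)N$. With probability $1-o(1)$, a move within the gadget lands in the window of its new offset or in the range just treated. By (5),

$$Q^*_e(t)=\kappa N\big(W(p)-\mathbf 1[e\text{ is not prescribed at }p]\big)+o(N).$$

All margins in the bare MDP are thus at least $\kappa N-o(N)$.

Nominal values have absolute value at most $\Delta$. If restoring the signal branches changes the values in a level by a maximum of $y$, then $y\le\eta\Delta+\nu y$. So $y\le\eta\Delta/(1-\nu)$, regardless of the number of levels. Perturbing the rewards changes all values by at most $2\sigma\Delta$. Since $\Delta/N$ is constant, the claim follows. The case $p=0$ is the statement about quit.

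**Comparison with the ideal problem.** Start with $a$ or $b$ at offset 0 and $|t-t_0|\le N/2$. Call a strategy *obedient* if it always uses prescribed actions. An obedient run has the following properties.

- It enters gadget states at offsets below $2m$, and the clock at offsets below $3m$.
- It takes at most $L$ signal branches. A decision at offset $p$ is therefore preceded by between $10Np$ and $10Np+N/4$ actions.
- It reaches the sink or the source within $t_0-3N$ actions.

Successive durations are independent exponentials of rate 1, whatever the strategy. Call a run *regular* if, for every $i\le t_0$, its first $i$ durations sum to within $N/4$ of $i$. Since $t_0=O(N)$, Bernstein's inequality bounds the probability of an irregular run by $2t_0e^{-c_1N}$ for a constant $c_1>0$.

On a regular obedient run, every decision at offset $p$ is made within $N$ of $t_p$. By the claim and induction along the run, an optimal policy coincides on regular runs with some obedient strategy.

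Define the real payoff of a run as the rewards collected before it enters the sink or the source or meets the deadline, plus the value of the source if it is entered in time. A regular obedient run reaches the sink or the source before the deadline, so its real and ideal payoffs are equal.

Real payoffs are $O(N)$. Ideal payoffs have second moment $O(N^2)$, because the time $X$ taken by at most $t_0$ actions satisfies

$$\mathbb E\,e^{2X/N}\le(1-2/N)^{-t_0}=O(1).$$

By the Cauchy–Schwarz inequality, irregular runs contribute $O(N^{3/2}e^{-c_1N/2})$ to either expected payoff.

Applied to the obedient strategy that matches the optimal policy, this bounds $Q^*_e(t)-\bar Q_e(0)(t)$ from above. Applied to an optimal strategy of the ideal problem, it bounds the same difference from below. The lemma follows with $c=c_1/4$. □
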